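\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Open question}

\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cy}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\erm}{\mathrm{ERM}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\good}{\mathrm{good}}

\title{Error Patterns and Multiclass ERM: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Sabato, Ben-David and Shalev-Shwartz showed that two Empirical Risk Minimizers (ERM learners) for one multiclass problem may need very different numbers of examples, but that for a \emph{symmetric} class the Natarajan dimension $d$ controls all of them, regardless of the number of labels. We give a short, self-contained proof of this theorem, with explicit constants. It counts error patterns after renaming labels on the sample, and its only tail bound is Markov's inequality. The same argument yields their essential range theorem and their separation of ERM learners. As a further application, we show that the term $d\ln(d)$ in the theorem is necessary, which answers a question they asked.
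\end{abstract}

\section{Introduction}

A multiclass learner receives labeled examples and must choose a rule that assigns one of many possible labels to new instances. The most basic method is to return a hypothesis from a class $\ch$ that makes the fewest mistakes on the examples. With two labels, it hardly matters how ties are broken \citep{VC71,BEHW89}. \citet{DSBS15} discovered that with many labels, the tie-breaking rule can decide whether learning succeeds at all. Their main positive theorem says that this cannot happen if $\ch$ is symmetric, that is, closed under permutations of the labels. If such a class has Natarajan dimension $d$, then in the realizable case every ERM learner succeeds with
\[
O\left(\frac{d\,(\ln(1/\epsilon)+\ln(d))+\ln(1/\delta)}{\epsilon}\right)
\]
examples, even for infinitely many labels, and this is tight up to logarithmic factors.

Their proof, which is the only one we know of, quotes a counting lemma of \citet{Natarajan89} and then takes four steps. A double sampling lemma, proved with the bounds of Chernoff and Hoeffding, controls learners that use few labels. Each member of a symmetric class is shown to take at most $2d+1$ values. A special ERM learner with few labels is constructed. Finally, an arbitrary ERM learner is compared with a special one.

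We replace the last three steps by one observation: labels need to be renamed only \emph{on the sample}, where any hypothesis trivially takes few values. We replace the first step by the inequality
\begin{equation}\label{eq:moment}
\E\big[(1+\Err(\ca(S)))^m\big]\le N ,
\end{equation}
where $N$ counts the error patterns that the learner $\ca$ can produce on $2m$ examples. The inequality holds because $1+a$ and $1-a$ average to $1$. It still uses a second sample, but that sample is integrated out exactly, so we never have to show that it is representative. The same calculation covers the agnostic case.

Several ingredients come from earlier work. Counting error patterns on a double sample goes back to \citet{VC71}, and swapping within pairs is standard \citep[Chapter~4]{AB99}. Products of factors $1+\lambda a_i$ are the wealth processes of the betting approach to concentration \citep[see][]{JJKO23}, and the product that we use appears, as a tool for information-theoretic bounds, in \citet[Appendix~E]{WM24}. The closest relatives of (\ref{eq:moment}) that we know are the bounds on the expected error of consistent learners by \citet{SZ20} and \citet{HD22}. The latter paper also treats the Natarajan dimension for finitely many labels; its high-probability bounds concern the error on the second sample, and need a further step to reach the true error. Renaming labels is already central in \citet{DSBS15}, where it is done on the whole domain.

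\subsection*{Paper Overview}

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:known} recalls Natarajan's lemma and the standard lower bound, with full proofs. Section~\ref{sec:main} proves (\ref{eq:moment}) and deduces the essential range theorem and the main theorem, Theorem~\ref{thm:main}. The whole proof of its upper bound consists of Lemmas~\ref{lem:count}, \ref{lem:product} and~\ref{lem:rename} and one line of arithmetic. Section~\ref{sec:gaps}, on which the main theorem does not depend, treats gaps between ERM learners.

One outside result is used without proof: the classical agnostic bound for \emph{binary} classes. It is needed only for the agnostic companion of the main theorem (Theorem~\ref{thm:agnostic}), for which Daniely et al.\ quote it too. We refer to their results by the numbering of the arXiv version.

\section{Setting and Notation}\label{sec:setting}

Let $\cx$ and $\cy$ be nonempty countable sets, let $k=|\cy|\ge2$ (possibly infinite), and let $\ch\subseteq\cy^\cx$ be nonempty. The loss of $h$ on an example $z=(x,y)$ is $\ell_h(z)=1[h(x)\ne y]$. The \emph{error pattern} of $h$ on a sequence of examples is the restriction of $\ell_h$ to them. For a distribution $\cd$ on $\cx\times\cy$, write $\Err(h)=\E_{z\sim\cd}\,\ell_h(z)$ and $\Err(\ch)=\inf_{h\in\ch}\Err(h)$. We call $\cd$ \emph{realizable} if some member of $\ch$ has error $0$.

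An \emph{ERM learner} $\ca$ maps each sample $S=(z_1,\ldots,z_m)$ to an $h\in\ch$ that minimizes $\sum_i\ell_h(z_i)$. Let $m^a_\ca(\epsilon,\delta)$ be the least positive integer such that, from this value of $m$ on,
\[
\Pr_{S\sim\cd^m}\big(\Err(\ca(S))>\Err(\ch)+\epsilon\big)\le\delta\qquad\text{for all }\cd ,
\]
or $\infty$ if there is none. Restricting to realizable $\cd$ defines $m^r_\ca$. The suprema over all ERM learners are denoted $m^a_\erm$ and $m^r_\erm$. In statements about these functions, $0<\epsilon,\delta\le\frac14$.

We call $\ch$ \emph{trivial} if any two distinct members disagree at every point, as the constant functions do. One example then identifies the target, so such classes must be excluded from realizable lower bounds. This exclusion is tacit in the original statement of the main theorem.

\section{Known Bounds for General Classes}\label{sec:known}

We begin with the two dimensions of \citet{Natarajan89}.

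\begin{definition}[Natarajan and graph dimensions]
A \emph{cube} of $\ch$ is a finite set $T\subseteq\cx$, together with a set of two labels for each $x\in T$, such that every way of choosing one of the two labels at each point is realized by a member of $\ch$. The \emph{Natarajan dimension} $d_N(\ch)$ is the supremum of $|T|$ over all cubes.

A finite set $T$ is \emph{G-shattered} if there is an $f\in\ch$ such that every subset of $T$ equals $\{x\in T:h(x)\ne f(x)\}$ for some $h\in\ch$. The \emph{graph dimension} $d_G(\ch)$ is the supremum of the sizes of such sets.
\end{definition}

Clearly $d_N\le d_G$. The next lemma is Natarajan's, in the form given by \citet{HL95}. We prove it by the induction that \citet{Pajor85} used for two labels.

\begin{lemma}\label{lem:count}
Let $F$ be a class of functions from at most $n$ points to at most $r$ labels, where $n,r\ge1$ and $d_N(F)\le d$. Then
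\[
|F|\le\sum_{i=0}^d\binom ni\binom r2^i\le(nr^2)^d .
\]
\end{lemma}

\begin{proof}
The sum bounds the number of cubes, and it is at most $(1+n\binom r2)^d\le(nr^2)^d$. So it suffices to show that $F$ has at least $|F|$ cubes. A single function has the empty cube. If $|F|\ge2$, pick a point $x$ at which two members differ, and split $F$ into the classes $F_y=\{h\in F:h(x)=y\}$. No cube of $F_y$ involves $x$. A cube that belongs to exactly $j\ge1$ of these classes gives $1+\binom j2\ge j$ cubes of $F$: itself, and its extensions to $x$ by any two of the $j$ labels. Different cubes give different cubes of $F$. By induction on $|F|$, the number of cubes of $F$ is therefore at least $\sum_y|F_y|=|F|$.
\end{proof}

The lower bound uses the distribution of \citet{EHKV89} and the learner of \citet[Theorem~4.3]{DSBS15}. Markov's inequality suffices for the analysis.

\begin{lemma}\label{lem:lower}
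Every nontrivial class has an ERM learner $\ca_\bad$ with
\[
m^r_{\ca_\bad}(\epsilon,\delta)\ge\frac{d_G(\ch)+\ln(1/\delta)}{20\epsilon}\qquad\text{for all }\epsilon,\delta .
\]
\end{lemma}

\begin{proof}
Suppose that $d_G<\infty$, and let $n=\max\{1,d_G-1\}\ge d_G/2$. There are $f\in\ch$ and distinct points $x_0,\ldots,x_n$ such that a member of $\ch$ can agree with $f$ at $x_0$ while disagreeing with it on exactly any prescribed subset of $x_1,\ldots,x_n$. This follows from G-shattering if $d_G\ge2$, and from nontriviality otherwise. On samples of these points labeled by $f$, let $\ca_\bad$ err on exactly the unseen points among $x_1,\ldots,x_n$.

Give mass $1-2\epsilon$ to $x_0$ and $2\epsilon/n$ to each other point. Let $K$ be the number of draws other than $x_0$. If $K<n/2$, the error exceeds $\epsilon$. For $m\le n/(8\epsilon)$ we have $\E K\le n/4$, so this happens with probability at least $\frac12>\delta$. For $m\le\ln(1/\delta)/(4\epsilon)$ we have $\Pr(K=0)=(1-2\epsilon)^m>e^{-4\epsilon m}\ge\delta$. Hence $m^r_{\ca_\bad}\ge\max\{\frac{d_G}{16\epsilon},\frac{\ln(1/\delta)}{4\epsilon}\}$, which gives the claim.

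If $d_G=\infty$, then, since subsets of G-shattered sets are G-shattered, there are disjoint G-shattered sets of all sizes. Define $\ca_\bad$ as above on each of them.
\end{proof}

\section{Sample Complexity via Error Patterns}\label{sec:main}

We use a variant of the algorithm-dependent growth function of Daniely et al.\ that records only where a hypothesis errs.

\begin{definition}[Pattern number]
A \emph{double sample} is a sequence of pairs $Z=((z_i,z_i'))_{i=1}^m$ of examples in the support of $\cd$. A \emph{half} of $Z$ is a sample that takes one example from each pair, in order. The \emph{pattern number} $N=N(\ca,\cd,m)$ is the maximum, over $Z$, of the number of different error patterns that the hypotheses $\ca(S)$ have on all of $Z$, as $S$ runs over the halves of $Z$.
\end{definition}

\begin{lemma}[The Product Lemma]\label{lem:product}
Let $\ca$ be an ERM learner, $S\sim\cd^m$ and $\delta\in(0,1)$.
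\begin{enumerate}
\item If $\cd$ is realizable, then with probability at least $1-\delta$,
\[
\Err(\ca(S))\le\log_2(N/\delta)/m .
\]
\item For every $\cd$, with probability at least $1-\delta$,
\[
\Err(\ca(S))\le\Err(\ch)+4\sqrt{\ln(N/\delta)/m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part let $u_h=\ell_h$. For the second let $u_h=\lambda(\ell_h-\ell_g)$, with fixed $g\in\ch$ and $0<\lambda\le\frac14$. In both cases
\[
W(h,Z)=\prod_{i=1}^m\big(1+u_h(z_i')-u_h(z_i)\big)
\]
is nonnegative, and depends on $h$ only through its error pattern on $Z$. Swapping $z_i$ with $z_i'$ turns the $i$th factor from $1+a$ into $1-a$. So for fixed $h$, the average of $W(h,Z^\sigma)$ over the $2^m$ swapped versions $Z^\sigma$ of $Z$ is exactly $1$.

Given $Z$, choose at most $N$ hypotheses $h_j$ that represent the error patterns arising from its halves. If $S^\sigma$ consists of the first entries of the pairs of $Z^\sigma$, then $W(\ca(S^\sigma),Z^\sigma)\le\sum_jW(h_j,Z^\sigma)$, and the right side has average at most $N$. Swapping preserves the distribution of an i.i.d.\ double sample, so $\E\,W(\ca(S),Z)\le N$, where $S=(z_1,\ldots,z_m)$. Write $h=\ca(S)$. The $z_i'$ are independent of each other and of $S$, and integrating them out gives
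\begin{equation}\label{eq:product}
\E_S\prod_{i=1}^m(1+a_i)\le N,\qquad\text{where }a_i=\E_{z\sim\cd}\,u_h(z)-u_h(z_i).
\end{equation}
By Markov's inequality, $\prod_i(1+a_i)\le N/\delta$ with probability at least $1-\delta$.

In the first part every $a_i$ equals $\Err(h)$, so (\ref{eq:product}) is (\ref{eq:moment}). The claim follows because $1+a\ge2^a$ on $[0,1]$.

In the second part take $\lambda=\frac12\sqrt{\ln(N/\delta)/m}$; if this exceeds $\frac14$, there is nothing to prove. We have $|a_i|\le2\lambda\le\frac12$, so $\ln(1+a_i)\ge a_i-a_i^2\ge a_i-4\lambda^2$. Also $\sum_iu_h(z_i)\le0$, because $\ca$ is an ERM learner. Thus, with probability at least $1-\delta$,
\[
\lambda m\,(\Err(h)-\Err(g))-4\lambda^2m\le\ln(N/\delta)=4\lambda^2m ,
\]
that is, $\Err(h)\le\Err(g)+8\lambda$. Now let $\Err(g)$ decrease to $\Err(\ch)$.
\end{proof}

\subsection{Learners that Use Few Labels}

Run $\ca$ on all subsamples of size $m$ of a sample of size $2m$, and count the labels that occur in the range of at least one output. The \emph{essential range} $r^a_\ca(m)$ is the supremum of this count over all samples, and $r^r_\ca(m)$ is its supremum over samples labeled by a member of $\ch$.

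\begin{theorem}[\citealp{DSBS15}, Theorem 4.7]\label{thm:range}
Let $\ca$ be an ERM learner for a class of Natarajan dimension $d$. If $\cd$ is realizable, then with probability at least $1-\delta$,
\[
\Err(\ca(S))\le\frac{d\log_2\big(2m\,r^r_\ca(m)^2\big)+\log_2(1/\delta)}{m}.
\]
For every $\cd$, with probability at least $1-\delta$,
\[
\Err(\ca(S))\le\Err(\ch)+4\sqrt{\frac{d\ln\big(2m\,r^a_\ca(m)^2\big)+\ln(1/\delta)}{m}} .
\]
\end{theorem}

\begin{proof}
Let $r$ be the relevant essential range. The outputs on the halves of $Z$, restricted to the points of $Z$, form a class with at most $2m$ points and $r$ labels. Lemma~\ref{lem:count} gives $N\le(2mr^2)^d$. Apply Lemma~\ref{lem:product}.
\end{proof}

\subsection{Learning a Symmetric Class}

The class $\ch$ is \emph{symmetric} if $\phi\circ h\in\ch$ whenever $h\in\ch$ and $\phi$ is a permutation of $\cy$. Such a class may have infinitely many behaviors on a single point. It nevertheless has few error patterns.

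\begin{lemma}\label{lem:rename}
Let $\ch$ be symmetric, and fix $n$ examples. There is a set $R$ of at most $\min\{2n,k\}$ labels such that every error pattern of $\ch$ on these examples is attained by a member of $\ch$ that maps their points into $R$.
\end{lemma}

\begin{proof}
Let $R$ consist of the labels of the examples and $n$ more labels, or of all labels if there are not that many. Any $h\in\ch$ takes at most $n$ values on the given points. So some permutation $\phi$ fixes the labels of the examples and moves these values into $R$. The hypothesis $\phi\circ h$ has the same error pattern as $h$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[\citealp{DSBS15}, Theorem 4.12]\label{thm:main}
Let $\ch$ be symmetric, with $d=d_N(\ch)$. Then
\[
m^r_\erm(\epsilon,\delta)\le\left\lceil\frac{6d\log_2(24d/\epsilon)+2\log_2(1/\delta)}{\epsilon}\right\rceil ,
\]
and unless $\ch$ is trivial, $m^r_\erm(\epsilon,\delta)\ge(d+\ln(1/\delta))/(20\epsilon)$.
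\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower}. For the upper bound assume that $d<\infty$, and note that $d\ge1$ by symmetry. By Lemmas~\ref{lem:rename} and~\ref{lem:count}, every ERM learner has $N\le(2m\cdot(4m)^2)^d\le(4m)^{3d}$. By Lemma~\ref{lem:product}, with probability at least $1-\delta$ its error is at most
\[
\frac{3d\log_2(4m)+\log_2(1/\delta)}{m}\le\frac\epsilon2+\frac{3d\log_2(24d/\epsilon)+\log_2(1/\delta)}{m},
\]
where we used $\log_2(s)\le s$ for $s=\epsilon m/(6d)$. This is at most $\epsilon$ once $m$ reaches the stated bound.
\end{proof}

The second part of Lemma~\ref{lem:product} gives, in the same way, $m^a_\erm=O((d\ln(d/\epsilon)+\ln(1/\delta))/\epsilon^2)$. To remove the term $\ln(1/\epsilon)$, we follow Daniely et al.\ and pass to the binary class $\{\ell_h:h\in\ch\}$. Its VC dimension, which is the Natarajan dimension for two labels, is at most $d_G(\ch)$. Indeed, a set of examples that it shatters is labeled correctly by some $f\in\ch$, so the points of these examples are distinct and G-shattered. We quote the following.

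\begin{theorem}[see \citealp{AB99}, Chapters 4 and 5]\label{thm:binary}
There are constants $c,C>0$ such that for $\epsilon,\delta\le c$ and $v\ge1$:
\begin{enumerate}
\item For a class of $\{0,1\}$-valued functions of VC dimension at most $v$ on a countable set, and an i.i.d.\ sample of size at least $C(v+\ln(1/\delta))/\epsilon^2$, with probability at least $1-\delta$ all empirical means are within $\epsilon/2$ of their expectations.
\item Every learner for the class of all binary functions on $v$ points has agnostic sample complexity at least $c(v+\ln(1/\delta))/\epsilon^2$.
\end{enumerate}
\end{theorem}

We will also use a consequence of the binomial theorem:
\begin{equation}\label{eq:binom}
\sum_{i=0}^v\binom ni\le s^{-v}(1+s)^n\qquad(0<s\le1).
\end{equation}

\begin{theorem}[\citealp{DSBS15}, Theorem 4.13]\label{thm:agnostic}
There are constants $c,C>0$ such that for every symmetric class of Natarajan dimension $d$ and all $\epsilon,\delta\le c$,
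\[
c\,\frac{d+\ln(1/\delta)}{\epsilon^2}\le m^a_\erm(\epsilon,\delta)\le C\,\frac{d\ln(\min\{d,k\})+\ln(1/\delta)}{\epsilon^2}.
\]
\end{theorem}

\begin{proof}
For the lower bound, consider distributions supported on the points of a cube, each with its two labels. Some ERM learner always answers with one of the two labels at each of these points, namely a most frequent one. The second part of Theorem~\ref{thm:binary} applies to it.

For the upper bound, a G-shattered set of size $n$ gives $n$ examples with $2^n$ error patterns. Let $r=\min\{2n,k\}$. Lemmas~\ref{lem:rename} and~\ref{lem:count}, and (\ref{eq:binom}) with $s=\frac12$, give $2^n\le(2r^2)^d(3/2)^n$. Hence $n\le4d\ln(2r^2)$, so $d_G$ is both $O(d\ln(k))$ and $O(d\ln(2d))$. Apply the first part of Theorem~\ref{thm:binary} to $\{\ell_h:h\in\ch\}$. When $d=1$, the bounded quantity $d_G$ is absorbed by $\ln(1/\delta)$.
\end{proof}

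\section{Gaps between ERM Learners}\label{sec:gaps}

In this section we use the pattern number to compare learners. Taking $s=\epsilon/8$ in (\ref{eq:binom}) gives $\sum_{i\le v}\binom{2m}i\le(8/\epsilon)^v2^{\epsilon m/2}$. So if $N\le B\sum_{i\le v}\binom{2m}i$ for all $m$ and all realizable $\cd$, then Lemma~\ref{lem:product} yields
\begin{equation}\label{eq:convert}
m^r_\ca(\epsilon,\delta)\le\left\lceil\frac{2v\log_2(8/\epsilon)+2\log_2(B/\delta)}{\epsilon}\right\rceil .
\end{equation}

\subsection{General Classes}

Lemma~\ref{lem:count}, applied with $r=2$ to the error patterns themselves, shows that every ERM learner satisfies (\ref{eq:convert}) with $v=d_G$ and $B=1$. Together with Lemma~\ref{lem:lower}, this is Theorem~4.3 of Daniely et al.: the graph dimension governs the worst ERM learner. Their separating example is also easily read off.

\begin{example}[after \citealp{DSBS15}, Example 4.1]
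Let the labels be the finite subsets of $\cx$ and a symbol $*$. For finite $A\subseteq\cx$, let $f_A$ equal $A$ on $A$ and $*$ elsewhere. The class of these functions G-shatters every finite set, with $f=f_\emptyset$. So $\ca_\bad$ needs $\Omega(|\cx|/\epsilon)$ examples, and does not learn at all if $\cx$ is infinite.

If the label $A$ is absent from a sample, then $f_\emptyset$ does at least as well as $f_A$ on it. Hence some ERM learner returns only $f_\emptyset$ or an $f_A$ whose label it has seen. This learner has $N\le2m+1$, and $N\le2$ in the realizable case. By Lemma~\ref{lem:product} it learns the class at a rate independent of $|\cx|$.
\end{example}

\subsection{Symmetric Classes}

Open question~4.14 of Daniely et al.\ asks whether the sample complexities of two ERM learners for a symmetric class can have ratio $\Omega(\ln(d_N))$. The next theorem, with any fixed $\epsilon$ and $\delta$, shows that they can. It also shows that the term $d\ln(d)$ in Theorem~\ref{thm:main} cannot be dropped. The good learner is in the spirit of sample compression \citep{LW86}.

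\begin{theorem}\label{thm:gap}
For every power of two $q\ge2$ there is a symmetric class with $q\le d_N\le21q+3$ that has ERM learners satisfying
\[
m^r_{\ca_\bad}(\epsilon,\delta)\ge\frac{q\log_2(q)}{20\epsilon},\qquad
m^r_{\ca_\good}(\epsilon,\delta)=O\left(\frac{q\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right).
\]
\end{theorem}

\begin{proof}
Let $|\cx|=n=q\log_2(q)$, so that $2^n=q^q$. Let $\cy=\{0,\ldots,q\}$ and $t=5q$. For each $T\subseteq\cx$, let $g_T$ be $0$ outside $T$ and take uniformly random values in $\{1,\ldots,q\}$ on $T$, all independently. Consider two events:
\begin{itemize}
\item Some $g_T$ is constant on $t$ points of $T$.
\item For some $T\ne T'$ and some permutation $\phi$, the functions $\phi\circ g_T$ and $g_{T'}$ agree on $t$ points of $T\cap T'$.
\end{itemize}
By the union bound, their probabilities are at most $4^nq^{1-t}\le\frac1{32}$ and $8^n(q+1)!\,q^{-t}\le((q+1)/q^2)^q\le\frac9{16}$. Fix an outcome in which neither occurs. Call a function on a subset of $\cx$ \emph{sparse} if it is constant outside at most $2t$ points. Let $\ch$ consist of all $\phi\circ g_T$ and all sparse functions on $\cx$. This class is symmetric, and it G-shatters $\cx$ with $f=0$, so Lemma~\ref{lem:lower} provides $\ca_\bad$.

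We claim that \emph{if $p$ is not sparse, then all its extensions in $\ch$ are renamings of a single $g_T$.} No extension is sparse, so consider two extensions $\phi\circ g_T$ and $\psi\circ g_{T'}$. They agree on the more than $2t$ points where $p\ne\phi(0)$, all of which lie in $T$. If $t$ of these lie outside $T'$, the first event occurs. So $t$ of them lie in $T'$, and the absence of the second event forces $T=T'$.

Next we bound $d_N$. The sparse functions give $d_N\ge q$. Suppose that a cube has $(4t+2)+(q+2)$ points. Label $4t+2$ of them in turn, each time choosing, of the two available labels, one that has been used least so far. No label is used $2t+2$ times, since another would then have been used at least $2t+1$ times. The resulting function is therefore not sparse. By the claim, and since there are only $q+1$ labels, some two of the other $q+2$ points receive equal labels in all its extensions. This is impossible in a cube, so $d_N\le21q+3$.

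Finally, on a sample whose labels form a sparse function, let $\ca_\good$ extend that function by a most frequent value. On other samples let it return any empirical minimizer. Fix a double sample labeled by $f\in\ch$. An output of the first kind is determined by one label and at most $2t$ of the points. By the claim, an output of the second kind has the form $\phi\circ f$, so its error pattern is determined by the set of labels that $\phi$ fixes. Hence
\[
N\le(q+1)\sum_{i\le2t}\binom{2m}i+2^{q+1},
\]
and (\ref{eq:convert}) applies with $v=10q$ and $B=2^{q+2}$.
\end{proof}

\section{Discussion}

Symmetry enters the proof of Theorem~\ref{thm:main} only once, in Lemma~\ref{lem:rename}, where it replaces the number of labels by twice the number of examples. Since this bounds the error patterns of the entire class, no particular learner has to be designed. Some assumption on the class is unavoidable. \citet{DS14} found learnable classes that no ERM learner can learn, and \citet{BCDMY22} found a class of Natarajan dimension one that is not learnable at all.

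The one step that we have not made elementary is the removal of $\ln(1/\epsilon)$ in Theorem~\ref{thm:agnostic}. For $k=2$ this is essentially the sharp binary bound, whose usual proof is by chaining.

\begin{question}
Can the first part of Theorem~\ref{thm:binary} be derived from an inequality like (\ref{eq:product}), without chaining?
\end{question}

\end{document}
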